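# A SHORT PROOF OF LOCAL QUADRATIC CONVERGENCE FOR PARALLEL FASTICA WITH QR ORTHOGONALISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hüper, Shen and Seghouane proposed three parallel FastICA algorithms on the orthogonal group and sketched a proof of their local quadratic convergence by calculus on manifolds. We give a complete proof from two scalar inequalities. If the error of a column is measured by a squared sine, a FastICA step squares it, up to a constant, and Gram-Schmidt orthogonalisation at worst adds the errors of different columns. The setting is the ideal ICA model with exact expectations. We assume an even $C^3$ contrast, an integrability condition, and the usual nondegeneracy condition for all sources but the last. Convergence from nearby starting points holds up to column signs. An example shows that nondegeneracy cannot be omitted.

## 1. INTRODUCTION

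Independent Component Analysis (ICA) seeks to recover independent signals from linear mixtures of them [2]. A standard method is the FastICA iteration, which in its one-unit form extracts a single signal. Hyvärinen [3] obtained its local quadratic convergence from a Taylor expansion. Later proofs show that the derivative of the iteration vanishes at a solution [4], [6].

To extract all signals at once, one alternates FastICA steps with an orthogonalisation. The symmetric variant was analysed by Oja and Yuan [7] and is not treated here. Hüper, Shen and Seghouane [1] introduced three variants based on the QR-decomposition, and their Theorem 4.1 asserts local quadratic convergence for each. Their proof sketch takes the one-unit result from [4] and applies the chain rule to the FastICA steps, the projections and the QR-decomposition. Shen, Kleinsteuber and Hüper [5] subsequently gave a rigorous analysis of one-unit and QR-based FastICA, using principal fibre bundles to deal with changes of sign.

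In this paper we prove the theorem of [1] for all three algorithms and any positive number of FastICA iterations per column. The only function we differentiate is the scalar contrast. The orthogonalisation is handled by counting the trace of a projector. This one count shows that no rank is lost, bounds the effect of every projection and QR-decomposition, and accounts for the last column, which FastICA never updates. Signs do not enter the estimates, and the order of the updates does not matter.

Several ingredients are known. Our one-unit estimate is Hyvärinen's Taylor argument [3], carried out for one source at a time in the leave-one-out manner of Stein's method [8]. Following nested column spans is the classical way to study simultaneous iteration [9], and it has been used for tensor power iterations [10]. Other stability bounds for orthogonalisation can be found in [11], [12]. Our contribution is the reduction of the theorem to inequalities (3) and (4) below. No result from these references is needed in the proof.

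As in [1], we work in the ideal whitened model, with $m\ge 2$.

**(A1)** The observation is $w=X^*s$, where the demixing matrix $X^*=[x_1^*,\dots,x_m^*]$ is orthogonal and the sources $s_1,\dots,s_m$ are independent with mean $0$ and variance $1$.

## 2. ALGORITHMS

We write $S^{m-1}$ for the unit sphere in $\mathbb R^m$, $O_m$ for the orthogonal group, and $e_1,\dots,e_m$ for the standard basis. Norms are Euclidean for vectors and Frobenius for matrices. For a contrast function $G:\mathbb R\to\mathbb R$, the one-unit FastICA step on $S^{m-1}$ is

$$
\psi(x)=\frac{F(x)}{\|F(x)\|},\qquad F(x)=\mathbb E[G'(x^\top w)w]-\mathbb E[G''(x^\top w)]\,x. \tag{1}
$$

In [1] the contrast is convex, even and sufficiently smooth. We do not need convexity, and we make the smoothness requirement precise as follows.

**(A2)** $G$ is even and $C^3$, and $\mu:=\mathbb E[L\,(1+\|w\|)^3]<\infty$, where $L:=\max_{|t|\le\|w\|}|G'''(t)|$.

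This holds for every even $C^3$ contrast if the sources are bounded. It holds for $\log\cosh t$ if they have finite third moments, and for $t^4/4$ if they have finite fourth moments.

For $|t|\le\|w\|$, both $|G''(t)|\le |G''(0)|+L\|w\|$ and $|G'(t)|\le\|w\|\,(|G''(0)|+L\|w\|)$ hold. Hence all expectations below exist, and $F$ is continuous by dominated convergence. Independence and evenness give

$$
F(\pm x_i^*)=\pm\kappa_i x_i^*,\qquad \kappa_i:=\mathbb E[s_iG'(s_i)-G''(s_i)].
$$

The algorithms apply $\psi$ to the first $m-1$ columns. For $\psi$ to be defined at those columns of $X^*$, as the argument in [1] presupposes, we need the following condition.

**(A3)** $\kappa_i\neq0$ for $i=1,\dots,m-1$.

Let $Y=[y_1,\dots,y_m]$ have unit columns. Let $q_j$ be the normalised projection of $y_j$ onto the orthogonal complement of $y_1,\dots,y_{j-1}$. If $Y$ has full rank, $q_j$ is, up to sign, the $j$th column of the orthogonal factor in $Y=QR$. We use two column operations,

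$$
\Psi_j:\ y_j\leftarrow\psi(y_j),\qquad\qquad \Pi_j:\ y_j\leftarrow q_j .
$$

**Definition 2.1** *An update of column $j\le m-1$ is either $\Psi_j$ alone, or $\Pi_j$ followed by $\Psi_j$. A sweep sets $Y=X^{(k)}\in O_m$ and performs finitely many updates, at least one on each of the first $m-1$ columns. It then computes $Y=QR$ and returns $X^{(k+1)}=Q$.*

The three algorithms are listed below with their numbers from [1]. Each starts an iteration with $Y=X^{(k)}$ and ends it with the QR-decomposition. We omit the stopping test.

**Algorithm 2.2** *Perform $\Psi_1,\dots,\Psi_{m-1}$.*

**Algorithm 2.3** *Perform $\Psi_1$. For $j=2,\dots,m-1$, perform $\Pi_j$ and then $\Psi_j$.*

**Algorithm 2.4** *For $j=2,\dots,m-1$, perform $\Psi_1,\dots,\Psi_{j-1}$ and then $\Pi_j$. Finally perform $\Psi_1,\dots,\Psi_{m-1}$.*

All three are sweeps in the sense of Definition 2.1. For Algorithm 2.4, note that each $\Pi_j$ is followed by $\Psi_1,\dots,\Psi_j$. These operations commute, so $\Psi_j$ may be performed first. Using several FastICA iterations per column only inserts further updates $\Psi_j$.

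## 3. WORKED EXAMPLES

Three exact calculations explain the form of the theorem. They are not used in its proof. Take $m=2$ and $X^*=I$, so that the three algorithms coincide, and let $R$ have positive diagonal. Write the first column of the iterate as $x=(a,b)^\top$ and put $\tau=b/a$.

*Signs may alternate.* Let $G(t)=t^4/4$, and let both sources be uniform on $\{-1,1\}$. Then $F(x)=-2(a^3,b^3)^\top$, so $\psi(\pm e_1)=\mp e_1$. In general, convergence can therefore be expected only up to column signs.

*Order two is attained.* Let $G(t)=t^6/6$, and let both sources be centred exponential variables of variance one. Their third, fourth and sixth moments are $2$, $9$ and $265$. Near $e_1$ we obtain $F(x)=(220+O(b),\ 40b^2+O(b^3))^\top$. One sweep thus maps $\tau$ to $\frac2{11}\tau^2+O(\tau^3)$.

*Condition (A3) cannot be omitted.* Keep $G(t)=t^6/6$. Let $s_1$ take each of the values $\pm\sqrt5$ with probability $1/10$, let $s_2$ take each of the values $\pm2$ with probability $1/8$, and let them be zero otherwise. Then $\kappa_1=0$, and the binomial theorem gives

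$$
F(x)=(20a^3b^2,\ 10a^2b^3-4b^5)^\top,\qquad \tau\mapsto \tau/2-\tau^3/5 .
$$

Starting from a rotation through a small nonzero angle, every iterate is defined and $X^{(k)}\to X^*$, but the rate is only linear.

## 4. LOCAL CONVERGENCE

The distance of $X\in O_m$ from $X^*$, up to column signs, is

$$
d(X)=\min\{\|X-X^*D\| : D=\operatorname{diag}(\pm1,\dots,\pm1)\}.
$$

Part (ii) of the following theorem is Theorem 4.1 of [1]. Part (i) also shows that nearby starting points do lead to convergence.

**Theorem 4.1** *Assume (A1)–(A3). There are $\delta,C>0$, depending only on $G$ and the distribution of $s$, such that the following holds for every sequence of sweeps. In particular, it holds for Algorithms 2.2, 2.3 and 2.4 with any positive number of FastICA iterations per column.*

*(i) If $d(X^{(0)})\le\delta$, then all iterates are defined, $d(X^{(k)})\to0$, and*

$$
d(X^{(k+1)})\le C\,d(X^{(k)})^2\qquad\text{for all } k\ge 0. \tag{2}
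$$

*(ii) If $X^{(k)}\to X^*$, then $\|X^{(k+1)}-X^*\|\le C\,\|X^{(k)}-X^*\|^2$ for all large $k$.*

PROOF. An orthogonal change of coordinates, applied to $w$ and to all columns, commutes with every step. We may therefore assume $X^*=I$ and $w=s$. For a unit vector $x$ and a matrix $Y$ with unit columns, define the errors

$$
\sigma_i(x)=1-(e_i^\top x)^2,\qquad \sigma(Y)=\max_i\sigma_i(y_i).
$$

*Step 1: FastICA squares the error.* Let $x=(\xi_1,\dots,\xi_m)^\top$ be a unit vector and fix $j$. Write $x^\top s=u+t$ with $t=\xi_js_j$. Since $u$ is independent of $s_j$, we have $\mathbb E[G'(u)s_j]=0$ and $\mathbb E[G''(u)\,t s_j]=\xi_j\mathbb E[G''(u)]$. The $j$th coordinate of $F(x)$ is therefore

$$
F_j(x)=\mathbb E\big[\big(G'(u+t)-G'(u)-G''(u)t\big)s_j\big]-\xi_j\,\mathbb E\big[G''(u+t)-G''(u)\big].
$$

Both $u$ and $u+t$ lie in $[-\|s\|,\|s\|]$, so Taylor's formula gives

$$
|F_j(x)|\le \xi_j^2\,\mathbb E\big[L\big(\tfrac12|s_j|^3+|s_j|\big)\big]\le\mu\,\xi_j^2 .
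$$

By (A3) and continuity, there are $c>0$ and $\rho\in(0,1)$ such that $\|F(x)\|\ge c$ whenever $i<m$ and $\sigma_i(x)\le\rho$. For such $i$ and $x$, and with $K=(\mu/c)^2$,

$$
\sigma_i(\psi(x))=\sum_{j\ne i}\frac{F_j(x)^2}{\|F(x)\|^2}\le K\sum_{j\neq i}\xi_j^4\le K\,\sigma_i(x)^2. \tag{3}
$$

*Step 2: Gram-Schmidt at worst adds the errors.* Let $Y$ have unit columns whose errors $a_i=\sigma_i(y_i)$ satisfy $a_1+\dots+a_m<1$. We claim that $Y$ has full rank and that

$$
\sigma_j(q_j)\le\sum_{i\le\min(j,\,m-1)}a_i\qquad (j=1,\dots,m). \tag{4}
$$

Let $P_j$ be the orthogonal projector onto the span of $y_1,\dots,y_j$, with $P_0=0$. For $i\le j$ this span contains $y_i$, so

$$
(P_j)_{ii}=\|P_je_i\|^2\ge(y_i^\top e_i)^2=1-a_i .
$$

The diagonal entries of $P_{j-1}$ are nonnegative and sum to at most $j-1$. Hence

$$
(P_{j-1})_{jj}\le j-1-\sum_{i<j}(1-a_i)=\sum_{i<j}a_i .
$$

Subtracting, we get $(P_j-P_{j-1})_{jj}\ge1-\sum_{i\le j}a_i>0$. Thus $P_j\ne P_{j-1}$ for every $j$, so $Y$ has full rank and $P_j-P_{j-1}=q_jq_j^\top$. The last inequality now reads $\sigma_j(q_j)\le\sum_{i\le j}a_i$. For $j=m$ the term $a_m$ can be dropped, because $P_m=I$. This proves (4).

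*Step 3: one sweep.* Choose $\varepsilon_0>0$ with $m\varepsilon_0\le\rho$ and $Km^3\varepsilon_0\le\frac12$, and suppose that $\varepsilon:=\sigma(X^{(k)})\le\varepsilon_0$.

The bound $\sigma(Y)\le\varepsilon$ persists throughout the sweep. Indeed, if it holds before an update, then by Step 2 the vector passed to $\psi$, either $y_j$ or $q_j$, exists and has error at most $m\varepsilon\le\rho$. By (3), the new column has error at most $Km^2\varepsilon^2\le\varepsilon$.

Each of the first $m-1$ columns is updated, so each ends with error at most $Km^2\varepsilon^2$. Applying (4) to the final QR-decomposition gives

$$
\sigma(X^{(k+1)})\le Km^3\,\sigma(X^{(k)})^2\le\tfrac12\,\sigma(X^{(k)}). \tag{5}
$$

Finally, $d(X)^2=2\sum_i(1-|X_{ii}|)$ for $X\in O_m$, whence $\sigma(X)\le d(X)^2\le2m\,\sigma(X)$. Iterating (5) therefore proves (i), with $\delta=\sqrt{\varepsilon_0}$ and $C=m^2\sqrt{2K}$. Distinct sign matrices are at distance at least $2$ from each other. So if $X^{(k)}\to X^*$, then $d(X^{(k)})=\|X^{(k)}-X^*\|\le\delta$ for all large $k$, and (ii) follows from (i). □
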